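# To Learn from Sequential Biased Reviews: How Much a Platform Must Hide

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao and Duan study a crowdsourcing platform whose $N$ users all observe a binary service type, and whose independent hidden biases make each of them want the rating as high or as low as possible. We ask how far learning in this model can be improved when each user posts once and can read some earlier reviews. For a committed platform that rates between the two mean qualities for $T$ periods, we determine the least equilibrium loss up to constant factors, for all $N$, $T$ and transitive visibility relations, assuming finite $\chi^2$-divergences between the two quality distributions. The main case is when some two users, but no three, cannot read one another. The loss is then governed by the ways of splitting the users into two chains. With equally likely biases and one period, immediate publication permits no learning, delaying each review by one arrival gives loss $\Theta(2^{-N})$, and sealing a single review gives $\Theta(4^{-N})$. Without commitment, the delay gives $\Theta(2^{-N/2})$ and the sealed review gives nothing. With one user, the optimal loss on this rating scale is $\Theta(\ln^2T/T^2)$, so the known exponential decay in $T$ needs ratings outside the scale.

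## I. Introduction

Platforms such as TripAdvisor and Waze collect reports one after another, and a new contributor can usually read the earlier ones. A reviewer who wants to promote or damage a service can therefore adapt to what has been said. The platform controls this opportunity, since it decides when a review becomes visible.

Hao and Duan [1] model such reviewers as users with hidden extreme biases. They report a loss of order $2^{-N}$ for $N$ simultaneous users with equally likely biases, and argue in their Appendix K that two sequential users perform as well as two simultaneous ones. For one user, they give a commitment mechanism whose loss decays exponentially in the number of periods when qualities are normal. They give no lower bound over general mechanisms. We show that, under the standard equilibrium notion, the attainable loss depends sharply on who reads whom.

In the cheap-talk literature [2], it is well known that three informed senders who speak simultaneously can reveal the state (see [3]). Krishna and Morgan [4] show that two sequential experts with known biases cannot fully reveal it. Vaccari [5] compares public and private protocols when lying is costly. The work closest to our lower bound is that of Kattwinkel *et al.* [6], who use a zero-sum game to characterize mechanisms for two simultaneous agents with known opposite biases. Best *et al.* [7] study many like-biased senders, and Boleslavsky and Lewis [8] use later observations to discipline one advocate. Partial orders serve as disclosure policies in [9], for a different purpose. To our knowledge, no earlier work determines the optimal loss as a function of the visibility relation.

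Our contributions are the following.

- *A lower bound for every mechanism.* When no three users are mutually unable to read one another, we bound the loss from below by an explicit quantity. The bound allows arbitrary finite message sets, mixed strategies and later quality observations. It assumes ratings between the two mean qualities, which is automatic without commitment (Theorem 1).

- *Matching commitment mechanisms.* If some two users cannot read each other, an honest equilibrium attains this bound up to a factor depending only on the priors (Theorem 2). For immediate publication we find the optimal order separately, assuming finite $\chi^2$-divergences (Theorem 3).

- *The roles of commitment and noise.* For a delay of one review, one period and equally likely biases, we find the optimal order without commitment (Theorem 4). With commitment, this delay still gives exponential learning from symmetric noisy binary signals, whereas immediate publication gives none (Theorem 5).

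Section II states the model and Section III treats two benchmarks. Sections IV and V solve the commitment problem. Section VI gives the extensions and Section VII concludes. Proofs are in the appendices.

## II. System Model and Problem Formulation

### A. System Model of Crowdsourcing with Visible Reviews

As in [1], the service type $S\in\{L,H\}$ is $H$ with probability $p\in(0,1)$. Given $S$, the qualities $\theta_1,\theta_2,\dots$ are independent draws from a density $\phi_S$. The two densities have the same support, and we normalize their means to $\mu_L=0$ and $\mu_H=1$. Put
$$\gamma=\int\sqrt{\phi_L\phi_H}\in(0,1),\qquad \chi=\max\Big\{\int\frac{\phi_L^2}{\phi_H},\int\frac{\phi_H^2}{\phi_L}\Big\}>1 .$$
We assume $\chi<\infty$ only where stated. The same two integrals appear in [1, Theorem 2].

Each of $N$ users observes $S$ and his own bias $b_i\in\{+,-\}$. Biases are independent of one another and of the service, with $\Pr(b_i=+)=q\in(0,1)$. Write $\bar q=1-q$ and $q_0=\min\{q,\bar q\}$.

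Visibility is a commonly known strict partial order: user $j$ reads the message of user $i$ exactly when $i\prec j$. Two users are *neighbors* if neither reads the other, and a user with no neighbor is *isolated*. A *chain* is a totally ordered set of users, possibly empty. The *width* is the largest number of pairwise neighbors. We use two running examples.

- *Delay $d$:* $i\prec j$ if and only if $j-i>d$. Delay zero is immediate publication.
- *One sealed review:* one user reads nobody and is read by nobody. The others form a chain.

### B. Dynamic Bayesian Game Formulation

Each user sends one message from a finite set chosen by the platform. There is no other communication. In each period $t=1,\dots,T$ the platform then posts a rating $a_t\in[0,1]$ and afterwards observes $\theta_t$. User $i$ receives $b_i\cdot\frac1T\sum_ta_t$.

A *plan* specifies each $a_t$ as a function of $\theta_1,\dots,\theta_{t-1}$. A *mechanism* assigns a plan to each message profile $m$. Let $x_S(m)$ be that plan's expected average rating when qualities follow $\phi_S$. Random ratings would not help, because replacing them by their means preserves incentives and cannot increase the loss.

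A strategy $\sigma_j^{S,b}(\cdot\mid h)$ is a message distribution for each history $h=(m_i)_{i\prec j}$. Put $\sigma_j^S=q\sigma_j^{S,+}+\bar q\sigma_j^{S,-}$. Let $v_j^S(h,m_j)$ be the expectation of $x_S$ when $h$ and $m_j$ are fixed and all other messages are generated by $\sigma^S$.

By transitivity, no message in $h$ depends on a message outside $h$. Hence $v_j^S$ is the Bayesian expectation when $h$ has positive probability in type $S$. Otherwise it is the limit of such expectations under any vanishing trembles.

**Definition 1.** The strategies form an *equilibrium* of a mechanism if $\sigma_j^{S,b}(\cdot\mid h)$ is supported on the maximizers of $b\cdot v_j^S(h,\cdot)$ for all $j,S,b,h$. For $T=1$, this is a *perfect Bayesian equilibrium (PBE) without commitment* if also $a_1(m)=\Pr(S=H\mid m)$ for every $m$ of positive probability.

As usual, the platform's rule stays fixed when a user deviates. The proofs in [1] instead recompute the platform's response for the deviating strategy combination. The difference matters: under the fixed rule of their PBE.1, a positively biased user who observes $L$ gains by sending $H$. This is why Proposition 1 below departs from their Appendix K. We use none of their equilibrium claims.

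### C. Performance Metric: System Loss

The excess squared error per period is
$$\bar L=\frac1T\sum_{t=1}^TE(a_t-\mu_S)^2 .$$
Let $\bar L^*$ be its infimum over all mechanisms and their equilibria. Thus our lower bounds hold at every equilibrium. Each upper bound exhibits one equilibrium, in which users may be indifferent.

The *errors* of a plan, or of a mechanism under given strategies, are
$$u=E\Big[\frac1T\sum_ta_t\,\Big|\,L\Big],\qquad w=1-E\Big[\frac1T\sum_ta_t\,\Big|\,H\Big].$$
Jensen's inequality and Cauchy–Schwarz give
$$\bar L\ge(1-p)u^2+pw^2\ge p(1-p)(u+w)^2.\tag{1}$$
Constants in asymptotic notation may depend on $p,q,\phi_L,\phi_H$, but never on $N$, $T$ or $\prec$.

## III. Two Benchmarks: Three Hidden Reviews and Immediate Publication

### A. Benchmark 1: Three Pairwise Neighbors

**Lemma 1 (folklore; see [3]).** *If the width is at least three, then $\bar L^*=0$. For $T=1$, no commitment is needed.*

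The platform follows the majority report of three pairwise neighbors. Each expects the other two to be honest, so none can change the rating.

### B. Benchmark 2: Immediate Publication

**Proposition 1.** *Under immediate publication with $T=1$, every equilibrium of every mechanism has $\bar L\ge p(1-p)$. This remains true with arbitrary real ratings, and with arbitrary private signals in place of $S$, provided the biases are independent of the type and the signals.*

Appendix A proves this with the value recursion of random-turn games [10]. The constant rating $p$ already has loss $p(1-p)$, so no number of public reviews improves on ignoring them all.

## IV. Tight Limits for Width Two

### A. A Lower Bound for Every Mechanism

A *split* is an ordered partition $(A,B)$ of the non-isolated users into two chains. Splits exist when the width is at most two, because a finite order of width $k$ can be partitioned into $k$ chains [11]. Define
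$$R_T(A,B)=\frac1T\sum_{t=0}^{T-1}\int\min\big\{q^{|B|}\phi_L^{\otimes t},\ \bar q^{|A|}\phi_H^{\otimes t}\big\},\qquad \rho_T=\max_{\text{splits}}R_T(A,B).$$
The term $t=0$ is $\min\{q^{|B|},\bar q^{|A|}\}$. By pointwise minimization, the errors of every plan satisfy
$$q^{|B|}u+\bar q^{|A|}w\ge R_T(A,B),\tag{2}$$
with equality for the corresponding likelihood-ratio tests.

The next lemma compares play in both types with one common hybrid profile.

**Lemma 2.** *Let $A,B,Z$ partition the users so that $A\cup Z$ and $B\cup Z$ are chains. Given an equilibrium with errors $(u,w)$, define*
$$\tau_j=\begin{cases}\sigma_j^L,&j\in A,\\ \sigma_j^H,&j\in B,\\ q\sigma_j^{H,+}+\bar q\sigma_j^{L,-},&j\in Z.\end{cases}$$
*Then $u\ge q^{|B|}E_\tau[x_L]$ and $w\ge\bar q^{|A|}E_\tau[1-x_H]$.*

**Theorem 1.** *If the width is at most two, every equilibrium of every mechanism satisfies*
$$u+w\ge\rho_T,\qquad \bar L\ge p(1-p)\rho_T^2 .$$
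*For $T=1$, every PBE without commitment satisfies $\bar L\ge p(1-p)\rho_1$.*

Appendix B proves both statements. Under $\tau$, one chain behaves as if the service were bad and the other as if it were good. In type $L$, the users of $B$ can steer play there if all are positively biased. In type $H$, the users of $A$ can do so if all are negatively biased. However the platform resolves this conflict, it rewards one of the two groups.

### B. A Matching Commitment Mechanism

**Theorem 2.** *If the width is exactly two, there is a mechanism with an equilibrium in which every non-isolated user reports his observed type and his bias honestly at every history, and $\bar L\le25\rho_T^2/q_0^2$. Hence*
$$p(1-p)\,\rho_T^2\ \le\ \bar L^*\ \le\ \frac{25}{q_0^2}\,\rho_T^2 .$$

The construction is in Appendix C. The platform reads the reports in a suitable order and stops at the first user who agrees with an earlier neighbor. If his report goes against his declared bias, the rating concedes what a lie would have earned him.

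In type $L$, such a concession is owed only with probability $q$. Each further user who would have to join a lie therefore multiplies its value by about $q$. On the equilibrium path the first two reports agree, and the others serve only to deter lies.

**Corollary 1.** *Let $q=1/2$ and $N\ge2$.*

1. *For width two and $T=1$, $\bar L^*=\Theta(4^{-\kappa})$, where $\kappa=\min_{\text{splits}}\max\{|A|,|B|\}$.*
2. *For delay one, $\bar L^*=\Theta(2^{-N}/T^2)$.*
3. *For one sealed review, $\bar L^*=\Theta(4^{-N}\min\{1,N/T\}^2)$, provided $T=1$ or $\chi<\infty$.*

See Appendix D. Both examples have $N-1$ pairs of neighbors, yet for $T=1$ the sealed review has twice the exponent. Since $\kappa\le N-1$, its rate is the best possible at width two.

*Remark (the rating scale).* At width two, $\rho_T$ also measures how far the scale must be stretched to remove the loss. Suppose ratings may lie in $[-g,1+g]$. Mapped affinely onto $[0,1]$, a zero-loss mechanism has $u=w=g/(1+2g)$, so Theorem 1 forces $g\ge\rho_T/2$. Conversely, the mechanism in Appendix C posts constants $x'$ in type $L$ and $1-y'$ in type $H$, with $x',y'\le5\rho_T/q_0$. If $\rho_T\le q_0/20$, stretching these to $0$ and $1$ gives zero loss with $g=10\rho_T/q_0$.

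## V. Tight Limits for Time-Evolving Mechanisms under Immediate Publication

Later quality observations let the platform escape Proposition 1. The next theorem says by how much, and completes the commitment problem.

**Theorem 3.** *Assume $\chi<\infty$ and let $Q=\max\{q,\bar q\}$. Under immediate publication, for all $N,T\ge1$,*
$$\bar L^*=\Theta\left(\frac{(1+Q^N\ln T)^2}{T^2}\right).$$

Appendix E gives the proof. For $N=1$ and $T\ge2$, the optimum is $\Theta(\ln^2T/T^2)$. The exponential decay in [1, Corollary 2] uses ratings that are affine in an unbounded likelihood ratio. No mechanism rating in $[\mu_L,\mu_H]$ can reproduce it, even if the user also declares his bias.

The theorem also shows that public reviewers beyond the first $O(\ln\ln T)$ improve the loss by at most a constant factor. With delay one and $q=1/2$, the loss keeps falling as $2^{-N}$.

## VI. Extensions to No Commitment and to Noisy Users

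Throughout this section, $T=1$.

### A. Learning without Commitment

**Theorem 4.** *Let $q=1/2$ and $N\ge2$. Under delay one, every PBE without commitment has $\bar L\ge p(1-p)2^{-\lceil N/2\rceil}$, and some such PBE has $\bar L\le10\cdot2^{-\lfloor N/2\rfloor}$.*

In the equilibrium of Appendix F, a designated user announces the type if it suits his bias and otherwise keeps silent, as in disclosure games [12]. Later pairs of neighbors audit the announcement and take the place of hard evidence.

The no-commitment bound of Theorem 1 is not tight for every order, as the same appendix shows.

**Proposition 2.** *With one sealed review and $N\ge2$, every PBE without commitment has $\bar L=p(1-p)$.*

**Table I.** Optimal loss for $q=1/2$, $N\ge3$, $\chi<\infty$ and ratings in $[0,1]$.

| Visibility | No commitment, $T=1$ | Commitment, $T=1$ | Commitment, any $T$ |
|---|---|---|---|
| Immediate | $p(1-p)$ | $p(1-p)$ | $\Theta((1+2^{-N}\ln T)^2/T^2)$ |
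| Delay one | $\Theta(2^{-N/2})$ | $\Theta(2^{-N})$ | $\Theta(2^{-N}/T^2)$ |
| One sealed review | $p(1-p)$ | $\Theta(4^{-N})$ | $\Theta(4^{-N}\min\{1,N/T\}^2)$ |
| Delay two or more | $0$ | $0$ | $0$ |

### B. Learning from Noisy Observations

Suppose user $i$ observes only a signal $s_i\in\{-1,1\}$. Given $S$, the signals are independent of one another and of the biases. Their mean is $\delta$ in type $H$ and $-\delta$ in type $L$, where $0<\delta<1$. In equilibrium, each user now maximizes his expected utility given his signal and the messages he reads.

**Theorem 5.** *Under delay one, a committed platform has a mechanism with an equilibrium satisfying*
$$\bar L\le\exp\big(-2\eta^2\lfloor(N+1)/3\rfloor\big),\qquad \eta=q_0^2\delta^3/5 .$$

Appendix G uses a peer-prediction score [13], paid through the rating in the direction of a declared bias. Proposition 1 covers these signals too, so the separation between delay zero and delay one survives at every such noise level. We do not claim that this exponent is optimal.

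## VII. Conclusion

For perfectly informed users, ratings between the mean qualities and finite $\chi^2$-divergences, we have determined the optimal order of a committed platform's loss under every transitive visibility relation. With one rating period, full publicity prevents learning, while a single sealed review gives exponential accuracy. The optimal loss without commitment for a general order remains open, as does the optimal exponent with noise.

## Appendix A: Proof of Proposition 1

For a complete history put $V(m)=a_1(m)$. For a shorter history put
$$V(h)=q\max_{m'}V(h,m')+\bar q\min_{m'}V(h,m').$$
We claim that play from $h$ has expected rating $V(h)$, whatever the type, the signals and the earlier users' biases.

This is clear for complete histories. If it holds for all one-message extensions of $h$, the next user values $m'$ at $V(h,m')$ regardless of his beliefs. He maximizes this value with probability $q$ and minimizes it otherwise. His bias is independent of the conditioning variables, so the claim holds at $h$.

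Both types therefore have the same expected rating. Hence $u+w=1$, and (1) applies. ∎

## Appendix B: Proofs of Lemma 2 and Theorem 1

*Lemma 2.* Start from $\sigma^L$. Switch the users of the chain $B\cup Z$ to $\tau$ one at a time, from lowest to highest. The final profile is $\tau$.

Consider the switch of user $j$. It does not change the law of his history $h$. Every previously switched user precedes $j$, so all other users outside $h$ still follow $\sigma^L$. Both before and after the switch, the expectation of $x_L$ given $(h,m_j)$ is therefore $v_j^L(h,m_j)$.

Let $v^+\ge v^-\ge0$ be the maximum and minimum of $v_j^L(h,\cdot)$. Before the switch, the expectation given $h$ is $qv^++\bar qv^-$ by Definition 1.

- If $j\in B$, the expectation after the switch is at most $v^+$. It grows by a factor of at most $1/q$.
- If $j\in Z$, the negatively biased part of his strategy is unchanged. The expectation after the switch is at most $qv^++\bar qv^-$, so it does not grow.

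Averaging over $h$ and combining the switches gives $E_\tau[x_L]\le q^{-|B|}u$.

For the second inequality, start from $\sigma^H$, switch the chain $A\cup Z$, and track $1-x_H\ge0$. Now the negatively biased users maximize, so each user in $A$ costs a factor of at most $1/\bar q$. For $j\in Z$ the minimizing part $\sigma_j^{H,+}$ is unchanged. ∎

*Theorem 1.* Take any split and let $Z$ be the isolated users. Lemma 2 and (2) give
$$u+w\ge E_\tau\big[q^{|B|}x_L+\bar q^{|A|}(1-x_H)\big]\ge R_T(A,B).$$
Maximize over splits and apply (1).

Without commitment, $a_1$ is the posterior probability of $H$. Hence $\bar L=E[a_1(1-a_1)]=(1-p)u=pw$, and so $\bar L=p(1-p)(u+w)\ge p(1-p)\rho_1$. ∎

## Appendix C: Proof of Theorem 2

### A. Two Tools

**Lemma 3 (rescaling).** *Suppose a plan or mechanism has errors $(u,w)$, with $u\le x\le1$ and $w\le y\le1$. Applying a suitable affine map $[0,1]\to[0,1]$ of slope in $[0,1]$ to all ratings gives errors exactly*
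$$(x',y')=(x,y)/\max\{1,x+y\}.$$
*Every optimal message remains optimal.*

*Proof.* If $x+y\ge1$, use the constant $x'$. Otherwise use the map sending $u$ to $x$ and $1-w$ to $1-y$. Its slope is $s=(1-x-y)/(1-u-w)\in(0,1]$. It sends $0$ to $x-su\ge0$ and $1$ to $1-y+sw\le1$. Nondecreasing affine maps preserve weak inequalities between expectations. ∎

For $x\in[0,1]$, define a symmetric *concession* to two declared biases:
$$C_x(+,+)=\min\{1,x/q\},\qquad C_x(+,-)=\max\{0,(x-q)/\bar q\},\qquad C_x(-,-)=0 .$$
Its values lie in $[0,1]$. Against an honest partner, declaring $+$ gives mean $x$ and declaring $-$ gives mean at most $x$. If both are honest, the mean is
$$F(x)=\max\{qx,\ q(2x-q)\}.$$
Let $\tilde C_y$ and $\tilde F$ be the mirror images, obtained by exchanging $+$ with $-$ and $q$ with $\bar q$.

**Lemma 4.** *The $k$-fold iterates satisfy $F^k(x)\le5q^kx$ and $\tilde F^k(y)\le5\bar q^ky$ on $[0,1]$.*

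*Proof.* $F$ is increasing and convex, with $F(0)=0$ and $F(x)\le x$. So $F^k(x)\le xz_k$, where $z_k=F^k(1)$ is nonincreasing in $k$. The ratio $z_{k+1}/(qz_k)$ equals $1$ if $z_k\le q$, and is at most $1+\bar q$ otherwise.

If $q<1/2$, then $z_2=q^2(3-2q)\le q$, so the product of the ratios is at most $4$. If $q\ge1/2$, then $z-F(z)=q^2-(2q-1)z\ge\bar q^2$ for $z\in(q,1]$. Thus at most $1+1/\bar q$ indices have $z_k>q$, and the product is at most $(1+\bar q)^{1+1/\bar q}<5$. The second bound is symmetric. ∎

### B. Ordering the Users

Give each isolated user a single message and ignore him. Consider the graph of neighbors on the other $n$ users. It is bipartite because a split exists. We number these users $1,\dots,n$ so that:

- the numbering extends $\prec$;
- each connected component is numbered consecutively;
- every user except the first of his component has an earlier neighbor.

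To see that this is possible, note that a user outside a component cannot lie between two neighbors in it. By connectivity, any two components lie entirely one below the other.

Within a component $K$, start with a minimal user. Let $D\subsetneq K$ be the downward-closed set numbered so far. Some minimal user of $K\setminus D$ has a neighbor in $D$. Otherwise all of $K\setminus D$ would lie above all of $D$, contradicting connectivity. Number that user next.

Call $k\in\{0,\dots,n\}$ a *stage* unless $k$ is the first user of a component. A *pattern* at stage $k$ is a coloring $c:\{1,\dots,k\}\to\{L,H\}$ in which neighbors differ. The numbered part of each component is connected, so every pattern extends to a full pattern at stage $n$. Full patterns are exactly the splits, with $A=c^{-1}(L)$ and $B=c^{-1}(H)$.

### C. The Mechanism and Its Incentives

A message is a reported type and a declared bias. An honest user sends $(S,b_i)$ at every history.

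By backward induction, we define for each pattern $c$ at stage $k$ a mechanism $M_c$ that uses only the messages of users $k+1,\dots,n$. Let $(u_c,w_c)$ be its errors when those users are honest. We maintain the following property.

> **(I)** Let $j>k$, and let $S$ be a type such that all neighbors of $j$ in $\{1,\dots,k\}$ have color $S$. Fix any messages of the users $i>k$ with $i\prec j$, and let all other users after $k$ be honest. Then in type $S$, honesty is optimal for $j$ in $M_c$, for either bias.

At stage $0$, this is the equilibrium condition of Definition 1.

*Case 1: $k=n$.* Let $M_c$ be the plan attaining equality in (2). Property (I) is vacuous, and
$$q^{|B|}u_c\le\rho_T,\qquad \bar q^{|A|}w_c\le\rho_T.\tag{3}$$

*Case 2: user $k+1$ has an earlier neighbor.* Then $c$ has a unique extension $c'$ to stage $k+1$. Suppose $c'(k+1)=H$. If user $k+1$ reports $H$, run $M_{c'}$. If he reports $L$, post the constant $u_{c'}$ when he declares $+$, and $0$ when he declares $-$. Thus $(u_c,w_c)=(qu_{c'},w_{c'})$.

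His earlier neighbors have color $L$, so (I) concerns him only in type $L$. There, $(L,-)$ gives rating $0$ and every other message gives expected rating $u_{c'}$. Honesty is optimal for both biases.

Now take $j>k+1$ and $S$ as in (I). There are two possibilities.

- User $j$ reads user $k+1$. Either the rating is independent of $j$'s message, or $M_{c'}$ is run. In the latter case (I) for $c'$ applies, since $k+1$ is not a neighbor of $j$.
- User $j$ is a neighbor of $k+1$, who is therefore honest. If $S=L$, the message of $j$ is irrelevant. If $S=H$, then $M_{c'}$ is run and $c'(k+1)=S$, so (I) for $c'$ applies.

If $c'(k+1)=L$, use the mirror image. A report $L$ leads to $M_{c'}$. A report $H$ gives $1-w_{c'}$ with declaration $-$, and $1$ with declaration $+$. Then $(u_c,w_c)=(u_{c'},\bar qw_{c'})$.

*Case 3: user $k+1$ starts a component.* Then $k+2$ is his neighbor, and $c$ has two extensions $c^1,c^2$ to stage $k+2$. Put $x=\max_iu_{c^i}$ and $y=\max_iw_{c^i}$. By Lemma 3, rescale both $M_{c^i}$ to the same errors $(x',y')\le(x,y)$.

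If the two reported types differ, run the rescaled mechanism whose pattern matches them. If both are $L$, post $C_{x'}$. If both are $H$, post $1-\tilde C_{y'}$. Thus $(u_c,w_c)=(F(x'),\tilde F(y'))$.

In type $L$, either of the two users obtains expected rating $x'$ by reporting $H$ or by sending $(L,+)$. He obtains at most $x'$ by sending $(L,-)$. Honesty is optimal, and type $H$ is symmetric.

For $j>k+2$, each of the two reported types is either read by $j$ or comes from an honest neighbor of $j$. Both are therefore determined. If they agree, $j$ is irrelevant. If they differ, the resulting pattern gives color $S$ to every neighbor of $j$, so (I) for that pattern applies.

### D. The Loss

For a full pattern $\hat c$, let $h_k(\hat c)$ count the users after $k$ with color $H$. We claim that
$$u_c\le\max_{\hat c\text{ extending }c}F^{h_k(\hat c)}(u_{\hat c}).$$
This follows by backward induction because $F$ is increasing. In Case 2 we use $qx\le F(x)$. In Case 3 exactly one of the two new users has color $H$. The mirror bound holds for $w_c$.

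Stage $0$ falls under Case 3. Apply the claim at stage $2$, together with Lemma 4 and (3). The values used at stage $0$ satisfy
$$x'\le\max_{\hat c}5q^{|B|-1}u_{\hat c}\le5\rho_T/q,\qquad y'\le5\rho_T/\bar q .$$
At this stage only, replace $C_{x'}$ and $\tilde C_{y'}$ by the constants $x'$ and $y'$. Users $1$ and $2$ become indifferent among all messages, and the argument for later users is unchanged.

Honest play now posts $x'$ in type $L$ and $1-y'$ in type $H$. Its loss is $(1-p)x'^2+py'^2\le25\rho_T^2/q_0^2$. ∎

## Appendix D: Proof of Corollary 1

Put $K=1/(1-\gamma)$. For $X\ge1$, splitting the sum at $t=\lceil\ln X/\ln(1/\gamma)\rceil$ gives
$$\sum_{t\ge0}\min\{1,X\gamma^t\}\le K(2+\ln X).\tag{4}$$
Let $\Lambda_t=\prod_{i\le t}\phi_H(\theta_i)/\phi_L(\theta_i)$. By Theorem 2, it suffices to estimate $\rho_T$.

*Part 1.* Here $\rho_1=2^{-\kappa}$.

*Part 2.* The graph of neighbors is a path, so a split separates odd from even users. The term $t=0$ gives $\rho_T\ge2^{-\lceil N/2\rceil}/T$. Bounding each minimum by the geometric mean gives $\rho_T\le2^{-N/2}K/T$.

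*Part 3.* The graph is a star. Put $\epsilon=2^{-(N-2)}$. Up to exchanging $L$ and $H$, a split has $R_T=\frac1{2T}\sum_{t<T}r_t$, where $r_t=\int\min\{\epsilon\phi_L^{\otimes t},\phi_H^{\otimes t}\}$.

Since $r_t\le\epsilon\min\{1,\epsilon^{-1/2}\gamma^t\}$, the sum is $O(\epsilon\min\{T,N\})$ by (4). Conversely $r_0=\epsilon$, and Markov's inequality for $1/\Lambda_t$ gives
$$r_t\ge\epsilon\Pr(\Lambda_t\ge\epsilon\mid L)\ge\epsilon(1-\epsilon\chi^t).$$
This is at least $\epsilon/2$ for $t\le(N-3)/\log_2\chi$. So the sum is $\Omega(\epsilon\min\{T,N\})$. ∎

## Appendix E: Proof of Theorem 3

*Lower bound.* The only split is $(\emptyset,\emptyset)$, so $\rho_T\ge1/T$ and Theorem 1 gives $\bar L\ge p(1-p)/T^2$. It remains to prove $\bar L=\Omega(Q^{2N}\ln^2T/T^2)$. By symmetry take $Q=q$. We may assume $\bar L\le pT^{-3/2}/16$, since otherwise the bound holds.

Markov's inequality then gives, for every $t$,
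$$\Pr(a_t<1/2\mid H)\le4T\bar L/p\le T^{-1/2}/4 .$$
Keep the messages distributed according to $\sigma^H$, but draw the qualities from $\phi_L$. By Cauchy–Schwarz, the probability of $a_t<1/2$ becomes at most $(\chi^{t-1}T^{-1/2}/4)^{1/2}$. This is at most $1/2$ whenever $\chi^{t-1}\le\sqrt T$.

At least $\min\{T,\ln T/(2\ln\chi)\}$ periods satisfy that condition, and each has expected rating at least $1/4$. Hence $E_{\sigma^H}[x_L]=\Omega(\ln T/T)$. Lemma 2 with $A=Z=\emptyset$ gives $u=\Omega(q^N\ln T/T)$, and (1) finishes the bound.

*Upper bound.* Use $K$ and $\Lambda_t$ from Appendix D. Put
$$e=K/T,\qquad f=K(2+\ln T)/T,\qquad z=e+Q^{N-1}f .$$
We may assume $2(e+f)\le1$. This fails only for $T$ bounded in terms of $K$, where a constant rating suffices.

Markov's inequality for $\Lambda_t^{\pm1/2}$ gives
$$\Pr(\Lambda_t\ge\xi\mid L)\le\gamma^t/\sqrt\xi,\qquad \Pr(\Lambda_t<\xi\mid H)\le\gamma^t\sqrt\xi .$$
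So the *neutral* plan $a_t=\mathbf 1[\Lambda_{t-1}\ge1]$ has errors at most $(e,e)$. By (4), the *trusting* plan $a_t=\mathbf 1[\Lambda_{t-1}\ge T^{-2}]$ has errors at most $(f,K/T^2)$.

Each user reports $L$ or $H$. Suppose user $1$ reports $H$. If all users report $H$, use the trusting plan rescaled to errors $(f,z)$. Otherwise use the neutral plan rescaled to $(e,z)$.

In type $H$, later users are indifferent and report $H$. In type $L$, they report $H$ exactly when positively biased, which is optimal because $f\ge e$. This branch has errors $(e+q^{N-1}(f-e),z)\le(z,z)$. Rescale the whole branch to $(z,z)$.

Build the branch for a first report $L$ symmetrically, also with errors $(z,z)$. User $1$ is then indifferent and reports honestly.

In type $H$, the rating in a uniformly random period has mean $1-z$. It is an affine image, of slope at most one, of a binary variable that vanishes with probability at most $K/T^2$. Its variance is therefore at most $K/T^2$. Type $L$ is symmetric, so $\bar L\le z^2+K/T^2$, which has the stated order. ∎

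## Appendix F: Proofs of Theorem 4 and Proposition 2

### A. Theorem 4

The lower bound is Theorem 1 with $\rho_1=2^{-\lceil N/2\rceil}$.

For the construction, let $n=\lfloor N/2\rfloor$. Let $c$ be the least integer with $5\cdot2^{-c}\le\min\{p,1-p\}$, and put $\ell=n-c$. Then $p(1-p)2^{-\ell}\le10\cdot2^{-n}$. If $\ell\le0$, an uninformative PBE suffices, so assume $\ell\ge1$.

Pair $k\le n$ consists of users $2k-1$ and $2k$. Any remaining user is ignored. For $k\le\ell$, user $2k-1$ is a *claimant*. Both members of a pair read all claimants of earlier pairs. Every user may keep silent or send a report consisting of a type and a bias. A claimant may instead *claim* a type.

*Strategies.* A user who reads a claim reports honestly. A claimant who reads no claim claims $H$ if $(S,b)=(H,+)$, claims $L$ if $(S,b)=(L,-)$, and otherwise keeps silent. Other users who read no claim keep silent.

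*Ratings.* If nobody claims, the rating is $p$. Suppose the first claim is $H$ and comes from pair $k$. Find the first pair $j>k$ whose members both report $L$, and post $C_x$ with $x=F^{n-j}(1)$. If there is no such pair, post $1$. A first claim $L$ is treated symmetrically.

*Incentives after a claim.* Take a first claim $H$ and a user in a later pair $j$. His message matters only if no earlier pair has ended this audit. That event is independent of his message and of his partner's bias, so condition on it.

In type $H$, all his messages give rating $1$. In type $L$, honest play from pair $j+1$ onward has mean $F^{n-j}(1)=x$. So $(L,+)$ and every message that is not an $L$-report give $x$, while $(L,-)$ gives at most $x$. Honesty is optimal.

*Incentives before a claim.* A non-claimant who reads no claim cannot affect the rating. For the claimant of pair $k$ in type $L$, the expected ratings are:

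- $0$ if he claims $L$;
- $p2^{-(\ell-k)}$ if he makes no claim;
- $F^{n-k}(1)\le5\cdot2^{-(n-k)}\le p2^{-(\ell-k)}$ if he claims $H$.

The prescribed message is optimal for both biases. Type $H$ is symmetric, with $1-p$ in place of $p$.

*Beliefs and loss.* In either type, everyone keeps silent with probability $2^{-\ell}$, so the posterior after silence is $p$. Otherwise the first claim reveals the type and the rating equals $\mu_S$. This is a PBE without commitment with loss $p(1-p)2^{-\ell}$. ∎

### B. Proposition 2

Given $S$, the sealed message $m_0$ is independent of the chain's transcript. Theorem 1 gives positive loss, so some transcripts have positive probability in both types. Call them *shared*, and let $\epsilon>0$ be their total probability in type $L$.

Consider the sealed user in type $L$. A message used in type $L$ gives rating $0$ on unshared transcripts. On shared ones it gives a posterior below $1$ that is strictly increasing in $\lambda(m_0)=\sigma_0^H(m_0)/\sigma_0^L(m_0)$. Its value is thus below $\epsilon$.

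A message used only in type $H$ would give rating $1$ on shared transcripts, and hence value at least $\epsilon$. The positively biased user would deviate to it, so no such message exists. Symmetrically, no message is used only in type $L$.

In both types, the value of a used message is now strictly increasing in $\lambda$. So bias $+$ sends only used messages of maximal $\lambda$, and bias $-$ only those of minimal $\lambda$. If these ratios differed, the two sets would have probabilities $q$ and $\bar q$ in both types. Both ratios would then equal $1$, a contradiction. Hence $\sigma_0^H=\sigma_0^L$.

After averaging over $m_0$, the chain faces a rating rule that does not depend on $S$. Appendix A gives $u+w=1$, and the identity in Appendix B gives $\bar L=p(1-p)$. ∎

## Appendix G: Proof of Theorem 5

*A score for two neighbors.* Fix $\nu\in[-1,1]$. We construct a function $y_\nu\in[0,1]$ of two reported signals $r_1,r_2$ and declared biases $\beta_1,\beta_2$ such that:

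1. honesty is an equilibrium for utilities $b_i\cdot y_\nu$ when $H$ has prior probability $(1+\nu)/2$;
2. under honesty, $y_\nu$ has mean $\frac12+\eta$ in type $H$ and $\frac12-\eta$ in type $L$.

Suppose $\nu\le0$; the other case is the mirror image. Put
$$\zeta=E[s_2\mid s_1=-1]=\frac{\delta(\nu-\delta)}{1-\nu\delta}\in[-\delta,-\delta^2],$$
$$Y=\mathbf 1[\beta_1=\beta_2=+]\,\big(1+(r_1-\zeta)(r_2-\zeta)\big)\in[0,5].$$
Declaring $-$ gives $Y=0$, which is best for a negatively biased user. For user $1$, declaring $+$ gives the nonnegative mean
$$q\big(1+(r_1-\zeta)(E[s_2\mid s_1]-\zeta)\big).$$
The factor $E[s_2\mid s_1]-\zeta$ is zero if $s_1=-1$ and nonnegative if $s_1=1$. So $r_1=s_1$ is optimal, and likewise for user $2$.

The honest means of $Y$ are $q^2(1+(\delta-\zeta)^2)$ in type $H$ and $q^2(1+(\delta+\zeta)^2)$ in type $L$. Their difference is $\Delta=-4q^2\delta\zeta\ge20\eta$. With $\bar Y$ their midpoint, $y_\nu=\frac12+2\eta(Y-\bar Y)/\Delta$ lies in $[0,1]$ and has both properties.

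*The mechanism.* Let $n=\lfloor(N+1)/3\rfloor$; the case $n=0$ is trivial. Pair $k\le n$ consists of users $3k-2$ and $3k-1$. All other users have a single message. Both members of a pair read all earlier pairs, and neither reads the other.

Let $\Phi(y_1,\dots,y_n)$ be the probability that more than half of $n$ independent coins with success probabilities $y_k$ succeed. It is affine and nondecreasing in each coordinate. The rating is $\Phi(y_1,\dots,y_n)$, where $y_k$ is the score $y_{\nu_k}$ of pair $k$. The parameter $\nu_k$ depends on earlier pairs' messages and is chosen as follows.

Suppose all pairs after $k$ are honest. By property 2, each later score has conditional mean $\frac12\pm\eta$ given $S$ and the past, whatever its parameter. Integrate these scores from last to first. The expected rating in type $S$ then has the form $c_S+d_Sy_k$, where $c_S$ and $d_S\ge0$ depend only on $y_1,\dots,y_{k-1}$.

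Let $\pi_S$ be the posterior of $S$ given the earlier reports under honesty. It is always defined because $\delta<1$. Choose
$$\frac{1+\nu_k}{2}=\frac{\pi_Hd_H}{\pi_Hd_H+\pi_Ld_L}.$$
If the denominator vanishes, the pair is indifferent and we set $\nu_k=0$.

Up to an additive constant and a positive factor, a member $i$ of pair $k$ maximizes
$$b_i\sum_S\pi_Sd_S\Pr(s_i\mid S)\,E[y_k\mid S,m_i].$$
By property 1, honesty is optimal at every history.

Finally, the same integration gives $u=\Phi(\frac12-\eta,\dots,\frac12-\eta)$ and $w=1-\Phi(\frac12+\eta,\dots,\frac12+\eta)$. Hoeffding's inequality bounds each by $\exp(-2\eta^2n)$. Since ratings lie in $[0,1]$,
$$\bar L\le(1-p)u+pw\le\exp(-2\eta^2n).\qquad∎$$
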